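# Estimating failure probabilities of tame distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimators of the probability of an extreme failure set usually rest on a limit model for the extremal dependence. We replace this model by tameness: the observations have the copula of an o-minimally definable function of finitely many uniform variables. This allows any dimension, asymptotic dependence and independence, and singular components. We prove that all such copulas obey one scaling law. It makes a counting estimator ratio consistent for probabilities of order $n^{-1}(\log n)^{-a}$, provided that the failure sets are increasing and stable under small changes of the return periods, and that the margins are continuous with regular tails whose indices satisfy $(2+a)\gamma_i>-1$. If the copula function itself is definable, a second estimator reaches $n^{-1}\exp(-o(\sqrt{\log n}))$ and yields simultaneous confidence intervals. For polynomially bounded structures it reaches every power of $1/n$. The last two results require that the margins can be extrapolated equally far.

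*Keywords:* asymptotic independence; failure set; multivariate extremes; o-minimal structure; out of sample extrapolation; ratio consistency.

## 1. Introduction

### 1.1. Motivation

Let $X^{(1)},\dots,X^{(n)}$ be independent copies of a random vector $X\in\mathbb R^d$ with continuous marginal distribution functions $F_i$ and copula $C$. We want to estimate $p_n=P\{X\in D_n\}$ with small relative error, even if $np_n\to0$. The failure set $D_n$ is an increasing Borel subset of $[-\infty,\infty]^d$, that is, $x\in D_n$ and $y\ge x$ imply $y\in D_n$.

Put $Z_i=-\log(1-F_i(X_i))$. Let $Q_i(z)=F_i^{\leftarrow}(1-e^{-z})$ for $z>0$ and $Q_i(z)=-\infty$ for $z\le0$. Then $Z$ has standard exponential margins, and $X=Q(Z)$ almost surely, with $Q$ applied coordinatewise. On this scale, the estimator of Drees and de Haan [8] shifts the sample by $L\mathbf 1=(L,\dots,L)$, counts the points in the failure set, and divides by $ne^L$. They prove asymptotic normality for $d=2$, under asymptotic dependence, for sets that recede along the diagonal.

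Both the direction of the shift and the factor $e^L$ come from the dependence model. For joint exceedances of two independent components, the correct factor is $e^{2L}$. In higher dimensions, different parts of one failure set may need different directions and factors. This raises the question whether one can extrapolate with vanishing relative error without choosing a dependence model. We show that one can, for the following class of distributions.

### 1.2. Tame distributions

An *o-minimal structure* consists of a Boolean algebra of subsets of $\mathbb R^m$ for each $m$, whose members are called *definable*. It contains the semialgebraic sets and is closed under products and projections. Its subsets of $\mathbb R$ are finite unions of points and intervals. A function is definable if its graph is. See [18].

The real powers and the analytic functions restricted to compact cubes generate an o-minimal structure [14]. It is *polynomially bounded*: every definable function of one variable is $O(x^N)$ at infinity for some $N$.

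By Speissegger [17], every o-minimal structure has an o-minimal extension, its Pfaffian closure. This extension contains $\exp$ and the antiderivatives of its continuous functions of one variable. It also contains each function on $\mathbb R^m$ whose partial derivatives are $C^1$ and definable in it.

We call a random vector **tame** if it is distributed as $g(W)$, where $W$ is uniform on a set $\Omega\subset(0,1)^m$ of positive volume, and $g$ and $\Omega$ are definable in some o-minimal structure. We use three conditions.

- **(T1)** $C$ is the copula of a tame vector with continuous margins.
- **(T2)** The function $C$ is definable in an o-minimal structure.
- **(T3)** The function $C$ is definable in a polynomially bounded o-minimal structure.

The statistician need not know the structure, $g$ or $m$.

Condition (T3) holds for the Clayton, Joe, Frank, Plackett, Marshall–Olkin and finite max-linear copulas, and for their reflections and finite mixtures.

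Condition (T2) also holds for the Gaussian, Student, logistic and Hüsler–Reiss copulas. For the first two, use induction on $d$: the partial derivatives of the distribution function are expressed through distribution functions of the same family in dimension $d-1$.

Condition (T1) holds for any vector with continuous margins that is computed from uniform variables by a fixed finite number of arithmetic operations, comparisons, exponentials, logarithms, and definable distribution or quantile functions. Thus it covers vines and finite factor models built from the above families, and the scale mixtures of Huser and Wadsworth [10]. Log-periodic tails are excluded, and laws defined by infinite series are not covered in general.

### 1.3. Construction of the estimators

Let $R_{ji}$ be the rank of $X^{(j)}_i$, counted from the largest observation, and put $\hat Z^{(j)}_i=\log(n/R_{ji})$. Let $\hat Q_i$ be a nondecreasing estimator of $Q_i$. For a constant $b>0$, the first estimator is
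$$
\tilde p_n=n^{-\lambda}\sum_{j=1}^n 1\{\hat Q(\lambda\hat Z^{(j)})\in D_n\},\qquad \lambda=1+b\,\frac{\log\log n}{\log n}. \tag{1.1}
$$
It raises all marginal return periods to the power $\lambda$, and treats the result as the extreme part of a sample of size $n^\lambda$.

The second estimator learns a separate shift for each location. Write $|\cdot|$ for the maximum norm and $B(z,r)$ for the closed cube with center $z$ and radius $r$. For a nonnegative set function $\nu$ on cubes that increases under inclusion, let
$$
\Psi_\nu(z,\ell)=1\wedge\inf\{r\ge0:\nu(B(z,r))\ge e^{-\ell-r}\}. \tag{1.2}
$$
If $z$ and $\ell$ move by at most $x$, an admissible radius $r$ can be replaced by $r+x$. Hence $\Psi_\nu$ is always 1-Lipschitz in $(z,\ell)$.

Let $\mu$ be the law of $Z$, write $\Psi=\Psi_\mu$, and let $\mu_n$ be the empirical measure of the $\hat Z^{(j)}$. Choose $k\in[1,n]$, $L\ge1$, an integer $J\ge1$ and $h\in(0,1/4]$. Put
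$$
\ell_0=\log(n/k),\qquad \ell_*=\ell_0+JL,\qquad \mathbb L=n^{-1}\mathbb Z^d .
$$
For $z\in\mathbb L$ and $\ell\le\ell_0$, set $\hat\Psi(z,\ell)=\Psi_{\mu_n}(z,\ell)$. For $\ell_0<\ell\le\ell_*$, proceed recursively. Let $\hat v$ be the lexicographically first minimizer over $v\in\mathbb L\cap B(0,2L)$ of
$$
\max_{y\in\mathbb L\cap B(z,2L)}\big|\hat\Psi(y,\ell-L)-\hat\Psi(y-v,\ell-2L)\big|, \tag{1.3}
$$
and set $\hat\Psi(z,\ell)=\hat\Psi(z-\hat v,\ell-L)$. So the shift that best explains the previous step is applied once more.

Extend $\hat\Psi$ to all $z$ by rounding down to $\mathbb L$. With $\max\varnothing=0$, define
$$
\hat m(z)=\max\{e^{-\ell}:\ell\in h\mathbb N_0,\ \ell\le\ell_*,\ \hat\Psi(z,\ell)\le h\},\qquad \hat\mu(S)=(2h)^{-d}\int_S\hat m(z)\,dz .
$$
Finally, put
$$
\hat p_n(u)=\hat\mu\{z:\hat Q(z+u\mathbf 1)\in D_n\},\qquad \hat p_n=\hat p_n(0). \tag{1.4}
$$

### 1.4. Alternative approaches

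De Haan and Sinha [5] and Drees and de Haan [8] assume asymptotic dependence. Draisma et al. [7] prove consistency in the bivariate model of Ledford and Tawn [13], which allows asymptotic independence but again extrapolates along the diagonal. Heffernan and Tawn [9], Wadsworth and Tawn [20] and Wadsworth and Campbell [19] reach other directions through other limit models.

The closest earlier work is that of de Valk [6], and the idea of stretching the sample on the exponential scale is taken from there and from [20]. Under a tail large deviation principle, de Valk proves $\log\hat p_n/\log p_n\to1$ for polynomially small $p_n$. This permits errors by a factor $n^{o(1)}$, so it does not distinguish $1/n$ from $1/(n\log n)$. We know of no earlier result that gives $\hat p_n/p_n\to1$ without a limit model for the dependence.

The generality has a cost. We obtain no limit distribution, and within the model of [8] our error bounds are weaker than the rate proved there. The sample size from which our asymptotic statements apply depends on the distribution.

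Several tools come from other fields. The function (1.2) is a variant of the distance to a measure [3], and (1.3) is block matching as used in image coding [11]. Bounding derivatives along a definable curve of counterexamples is a standard device; see Kurdyka [12]. Theorem 2.5 was suggested by the one-dimensional subgroups that Peterzil and Steinhorn [15] attach to unbounded definable curves. Volumes of subanalytic families are described in [4], but that description does not cover (T1). We use iterated rearrangements [1] instead.

### 1.5. Outline

Section 2 gives the scaling law, the results on both estimators, and examples that limit the range of extrapolation. The proofs are in Section 3.

## 2. Main results

### 2.1. A scaling law

For $S\subset\mathbb R^d$ and $\varepsilon>0$, let
$$
S^{\varepsilon}=\{y:\operatorname{dist}(y,S)\le\varepsilon\},\qquad S^{-\varepsilon}=\{y:\operatorname{dist}(y,S^c)>\varepsilon\}.
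$$

**Theorem 2.1.** *Suppose that either*

*(a) $Y$ is tame and $Ee^{c|Y|}<\infty$ for some $c>0$, or*

*(b) $Y=Z$ and (T1) holds.*

*Let $A>0$ and $0<\varepsilon\le1$. For all sufficiently large $\ell$, all $\lambda\in[1,1+A\ell^{-1}\log\ell]$ and all Borel sets $S$ with $P\{Y\in S^\varepsilon\}\le e^{-\ell}\ell^{A}$,*
$$
e^{-\varepsilon}P\{Y\in S^{-\varepsilon}\}-e^{-\ell}\ell^{-A}\ \le\ e^{-(\lambda-1)\ell}P\{\lambda Y\in S\}\ \le\ e^{\varepsilon}P\{Y\in S^{\varepsilon}\}+e^{-\ell}\ell^{-A}. \tag{2.1}
$$

Relation (2.1) takes the place of the homogeneity of the exponent measure. It contains no unknown parameter, and it does not restrict the shape or direction of $S$.

### 2.2. Conditions for consistency

Let $p_n(u)=P\{Q(Z+u\mathbf 1)\in D_n\}$. This is the failure probability after all marginal return periods have been multiplied by $e^u$. We impose the following condition on the failure sets.

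- **(Q)** $p_n(u_n)/p_n\to1$ whenever $u_n\to0$.

By monotonicity, (Q) holds if $p_n(u)/p_n\to e^{\kappa u}$ for some $\kappa$ and all $u$. In the setting of [8] one has $\kappa=1$. In the Ledford–Tawn model, $1/\kappa$ is the coefficient of tail dependence.

For the margins we use the following condition, with given sequences $T_n$ and $\varepsilon_n\to0$.

- **(M)** With probability tending to one, $Q_i(z-\varepsilon_n)\le\hat Q_i(z)\le Q_i(z+\varepsilon_n)$ for all $z\le T_n$ and all $i$.

It can be met by the fit of Pickands [16]. Omit the index $i$, let $X_{(r)}$ be the $r$th largest observation, choose an integer $k'$, and put $t=\log(n/k')$. Set $\hat Q(z)=-\infty$ for $z\le0$ and $\hat Q(z)=X_{(\lceil ne^{-z}\rceil)}$ for $0<z\le t$. For $u>0$ set
$$
\hat Q(t+u)=X_{(k')}+(X_{(k')}-X_{(2k')})\frac{\int_0^ue^{\hat\gamma x}dx}{\int_{-\log2}^0e^{\hat\gamma x}dx},\qquad
2^{\hat\gamma}=\frac{X_{(k')}-X_{(2k')}}{X_{(2k')}-X_{(4k')}} .
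$$

**Proposition 2.2.** *Let each $Q_i$ be $C^2$ with $Q_i'>0$ near infinity, and let $\Gamma_i=Q_i''/Q_i'$ converge to $\gamma_i\in\mathbb R$.*

*(i) Suppose that each $\Gamma_i$ is eventually $C^1$ with $\Gamma_i'(z)=O(1/z)$, and that $(2+b)\gamma_i>-1$. For $k'=\lceil\log^2n\rceil$, condition (M) holds with $T_n=\log n+b\log\log n$ and some $\varepsilon_n\to0$.*

*(ii) Suppose that $\Gamma_i(z)=\gamma_i+O(e^{-\rho z})$ with $\rho>0$, and let $k'=\lceil n^{2\rho/(2\rho+1)}\rceil$. Assume either that all $\gamma_i>-1/2$ and $T_n\sim\log n$, or that all $\gamma_i\ge0$ and $T_n=O(\log n)$. Then (M) holds with $\varepsilon_n=n^{-\tau}$ for some $\tau>0$.*

*The regularity assumptions of (i) are automatic if $F_i$ is definable and lies in the max-domain of attraction with index $\gamma_i$.*

### 2.3. Consistency of the estimator $\tilde p_n$

**Theorem 2.3.** *Assume (T1), (Q), and (M) with $T_n=\log n+b\log\log n$. If*
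$$
np_n(\log n)^b\to\infty\qquad\text{and}\qquad np_n\le(\log n)^b,
$$
*then $\tilde p_n/p_n\to1$ in probability.*

Suppose, for example, that the margins are definable with extreme value indices $\gamma_i$. Then probabilities of order $n^{-1}(\log n)^{-a}$, $a>0$, can be estimated under (T1) and (Q) whenever all $(2+a)\gamma_i>-1$. No second order condition has to be added. Such an $a$ exists exactly when all $\gamma_i>-1/2$, which is the restriction found in [8].

### 2.4. Analysis of the estimation error of $\hat p_n$

The bias of the second estimator is governed by
$$
\Delta(z,\ell,L)=\min_{|v|\le2L}\ \max_{j\in\{0,1\}}\ \max_{|y-z|\le2L}\big|\Psi(y,\ell-jL)-\Psi(y-v,\ell-(j+1)L)\big|
$$
and by $\Delta(\ell,L)=\sup_z\Delta(z,\ell,L)$. The first quantity vanishes if some shift $v$ with $|v|\le 2L$ multiplies $\mu$ by $e^{-L}$ on the region involved. The shift need not be unique.

**Theorem 2.4.** *There is a constant $K_d$ such that the following holds for every copula and every $n\ge2$. Put $c=2d+2$ and $q=e^{-\ell_*}((\ell_*+2)/h)^d$. If*
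$$
5^J\Big(\sup_{\ell_0<\ell\le\ell_*}\Delta(\ell,L)+K_d\sqrt{k^{-1}\log n}\Big)\le h^2, \tag{2.2}
$$
*then, with probability at least $1-1/n$, the measure $\hat\mu$ is carried by $[-1,\ell_*+2]^d$ and*
$$
e^{-ch}\mu(S^{-h})-q\le\hat\mu(S)\le e^{ch}\mu(S^{2h})\qquad\text{for all Borel sets }S. \tag{2.3}
$$

For definable copulas, good shifts exist at every location.

**Theorem 2.5.** *(i) Under (T2) there is an $\ell_1$ such that*
$$
\Delta(\ell,L)\le3L^2/\ell\qquad\text{for all }\ell\ge\ell_1,\ 1\le L\le\sqrt\ell . \tag{2.4}
$$
*(ii) Under (T3) there are $N$ and $L_1$ such that $\Delta(\ell,L)\le e^{-L}$ for all $L\ge L_1$ and $\ell>NL$.*

### 2.5. Asymptotic confidence intervals

The constant in (2.4) depends neither on the copula nor on the dimension. Hence the tuning in part (i) below uses no knowledge of the copula.

**Corollary 2.6.** *Consider one of the following settings.*

*(i) Condition (T2) holds, $L/\log\log n\to\infty$ and $L=o(\sqrt{\log n})$. Take $k=e^L$, $J=2$ and $h=9L/\sqrt{\log n}$, and put $q_n=n^{-1}e^{-L/2}$.*

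*(ii) Condition (T3) holds, $a>1$, and $\theta>0$ is below a positive constant depending only on $C$. Take $L=\theta\log n$, $k=\sqrt n$, $J=\lceil a/\theta\rceil$ and $h=n^{-\theta/3}$, and put $q_n=n^{-a}$.*

*Assume (M) with $T_n=\ell_*+3$ and $\varepsilon_n\le h$. Then, with probability tending to one, simultaneously for all increasing Borel sets $D_n$ and all $|u|\le1$,*
$$
e^{-ch}p_n(u-4h)-q_n\le\hat p_n(u)\le e^{ch}p_n(u+4h). \tag{2.5}
$$
*In particular, the intervals*
$$
\big[e^{-ch}\hat p_n(-4h),\ e^{ch}(\hat p_n(4h)+q_n)\big]
$$
*have simultaneous coverage tending to one. If (Q) holds and $q_n=o(p_n)$, then $\hat p_n$ and both endpoints are ratio consistent.*

The coverage statement does not require (Q). If $\log(p_n(u)/p_n)=O(|u|)$ near $u=0$, uniformly in $n$, the relative error is $O_P(h+q_n/p_n)$. In setting (ii) this is a polynomial rate for $p_n\ge n^{-a'}$, for any $a'<a$.

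### 2.6. Limits of the extrapolation

**Proposition 2.7.** *Let $d=2$.*

*(i) For every $\beta>0$, Theorem 2.1 fails if the range of $\lambda$ is enlarged to $[1,1+\ell^{-1}(\log\ell)^{1+\beta}]$.*

*(ii) There is an $\ell_1$ with the following property. For every $a>0$ there are laws $\mu^0,\mu^n$ with standard exponential margins that satisfy (T2) and (2.4), and Borel sets $S_n$, such that $\mu^0(S_n)$ and $\mu^n(S_n)$ are of order $n^{-1}e^{-a\sqrt{\log n}}$, but no estimator is ratio consistent under both sequences. Under both laws, replacing $S_n$ by $S_n^{\pm\varepsilon}$, $\varepsilon\le1$, changes the probability by a factor of at most $e^{3\varepsilon}$ for large $n$.*

Thus the range in Corollary 2.6(i) is optimal over the class defined by (2.4). We do not claim that it is optimal for each fixed definable copula.

## 3. Proofs

We use the following standard facts [18].

- Definable sets are Borel. Suprema, infima, limits and derivatives of definable families are definable.
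- In a definable family of subsets of $\mathbb R$, the number of components is bounded. Hence their length is a definable function of the parameter.
- A definable function of one variable is monotone and $C^3$ on each of finitely many intervals that cover its domain up to finitely many points. In a definable family, the number of pieces is bounded. In particular, one-sided limits exist in $[-\infty,\infty]$.
- From a definable family of nonempty sets one can choose points definably.

Except in the proof of Theorem 2.5(ii), we pass to the Pfaffian closure, so that $\exp$ is definable.

For every finite measure $\nu$ and Borel set $T$, Fubini's theorem gives
$$
(2r)^d\,\nu(T')\le\int_T\nu(B(z,r))\,dz\le(2r)^d\,\nu(T^r), \tag{3.1}
$$
where $T'$ is any Borel set with $B(y,r)\subset T$ for all $y\in T'$.

The difficulty in Theorem 2.1 is that volumes of definable sets need not be definable functions of the parameters. Lemmas 3.1 and 3.2 provide substitutes. Lemma 3.3 proves the scaling law for most members of a definable family, and Lemma 3.4 deduces it for cubes. Lemma 3.5 controls the random error of the second estimator.

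**Lemma 3.1.** *Let $E$ range over a definable family of subsets of $(0,1)^m$. Let $r(E)$ be the supremum of the side lengths of the cubes in $E$, with $r(\varnothing)=0$. Then $r(E)$ is definable in the parameter, and $r(E)^m\le\operatorname{vol}E\le Kr(E)$ for some constant $K$.*

*Proof.* Only the upper bound needs proof. For $r>r(E)$, let $E_0=E$ and $E_i=\{w:w+[0,r]e_i\subset E_{i-1}\}$. Then $E_m$ is empty. These sets form definable families, so each line in direction $e_i$ meets $E_{i-1}$ in at most $N$ intervals, for some constant $N$. In passing to $E_i$, each interval loses length at most $r$. Hence $\operatorname{vol}E\le mNr$. ∎

**Lemma 3.2.** *To each definable $E\subset(0,1)^m$ one can assign a function $V(E,\cdot)$ on $(0,\infty)^m$ with the following properties.*

*(i) $V(E,s)$ increases with $E$. In a definable family it is definable jointly in the parameter and $s$.*

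*(ii) $0\le V(E,s)\le\operatorname{vol}E$ and $\int V(E,s)\,ds=\operatorname{vol}E$.*

*(iii) There are $N(\ell)=O(\log\log\log\ell)$ and $\eta(\ell)\to0$, not depending on $E$, such that for large $\ell$*
$$
\int_{(0,N(\ell))^m}V(E,s)\,ds\ge(1-\eta(\ell))\operatorname{vol}E-me^{-2\ell}.
$$

*Proof.* The decreasing rearrangement of a bounded function $f\ge0$ on $\mathbb R$ is
$$
y\mapsto\inf\{u\ge0:\operatorname{vol}\{f>u\}\le y\},\qquad y>0 .
$$
For a bounded $f\ge0$ on $\mathbb R^m$, let $f^*$ result from rearranging in each variable in turn.

This operation preserves order, integrals, constant upper bounds and definability in families. Since each step preserves order, it preserves monotonicity in the other variables. So $f^*$ is nonincreasing in each variable on $(0,\infty)^m$. Moreover,
$$
\int_{(0,N)^m}f^*\ge\int_Rf\qquad\text{for every cube }R\text{ of side }N. \tag{3.2}
$$
This follows by applying the one-dimensional inequality in each variable.

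Let $f_0=(1_E)^*$ and
$$
f_{j+1}=\big(s\mapsto e^{s_1+\dots+s_m}f_j(e^{s_1},\dots,e^{s_m})\big)^* .
$$
Each $f_j$ has integral $\operatorname{vol}E$. Monotonicity gives $y_1\cdots y_mf_j(y)\le\operatorname{vol}E$, so $f_j\le\operatorname{vol}E$ for $j\ge1$. Thus $V(E,\cdot)=f_4$ satisfies (i) and (ii).

Put $N_1=2\ell$ and $N_{j+1}=(m+1)\log N_j$. By (3.2) and a change of variables,
$$
\int_{(0,N_1)^m}f_1\ge\int_{(e^{-2\ell},1)^m}f_0\ge\operatorname{vol}E-me^{-2\ell},
$$
and for $j\ge1$,
$$
\int_{(0,N_{j+1})^m}f_{j+1}\ge\int_{(N_j^{-m},N_j)^m}f_j\ge\int_{(0,N_j)^m}f_j-\frac{m\operatorname{vol}E}{N_j}.
$$
Hence (iii) holds with $N=N_4$ and $\eta=m(N_1^{-1}+N_2^{-1}+N_3^{-1})$. ∎

**Lemma 3.3.** *Let $\psi_s(z,t)\in[0,1]$ be definable in $(s,z,t)\in(0,\infty)^m\times\mathbb R^d\times\mathbb R$ and 1-Lipschitz in $(z,t)$. Suppose that $\psi_s(z,t)=1$ whenever $t\ge t_0$ and $|z|\ge Kt$, where $K,t_0\ge1$. For $A',\delta>0$, put $I_\ell=[\ell-A'\log\ell,\ell+A'\log\ell]$ and*
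$$
\omega_s(\ell)=\sup\{|\psi_s(tx,t)-\psi_s(t'x,t')|:x\in\mathbb R^d,\ t,t'\in I_\ell\}.
$$
*Then $\operatorname{vol}\{s\in(0,N(\ell))^m:\omega_s(\ell)>\delta\}\to0$ as $\ell\to\infty$.*

*Proof.* Let $G_s(x,t)=\psi_s(tx,t)$ for $t\ge t_0$. As a function of $t$ it is Lipschitz and definable, so it has a right derivative everywhere. Put
$$
\beta_s(t)=\sup_{|x|\le K}|\partial_t^+G_s(x,t)|\le K.
$$
Choose $x_s(t)\in B(0,K)$, definably in $(s,t)$, at which at least half of this supremum is attained. Let $g_s(t)=G_s(x_s(t),t)$.

Since $G_s(\cdot,t)$ is $t$-Lipschitz, for all but finitely many $t$ we have
$$
\tfrac12\beta_s(t)\le|g_s'(t)|+t\,|x_s'(t)| .
$$
The function $g_s$ and the coordinates of $x_s$ are uniformly bounded, and they have a uniformly bounded number of monotone pieces. Therefore
$$
\sup_s\int_{t_0}^\infty\beta_s(t)\,\frac{dt}t<\infty .
$$

For large $\ell$ we have $\omega_s(\ell)\le\int_{I_\ell}\beta_s$. The integral of $1/(\ell\log\ell)$ over $\{\ell:t\in I_\ell\}$ is $O(1/t)$. By Fubini's theorem, for some $\ell'$,
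$$
\sup_s\int_{\ell'}^\infty\frac{\omega_s(\ell)}{\ell\log\ell}\,d\ell<\infty . \tag{3.3}
$$

Let $E_\ell\subset(0,1)^m$ be the image of $\{s:\omega_s(\ell)>\delta\}$ under the coordinatewise map $s_i\mapsto s_i/(1+s_i)$. These sets form a definable family. Integrating (3.3) over the unit cube and using Lemma 3.1, we obtain
$$
\int_{\ell'}^\infty\frac{r(E_\ell)^m}{\ell\log\ell}\,d\ell<\infty .
$$
The definable function $r(E_\ell)^m\log\log\ell$ has a limit in $[0,\infty]$. The limit is zero, because $1/(\ell\log\ell\,\log\log\ell)$ is not integrable.

Lemma 3.1 now gives $\operatorname{vol}E_\ell=O((\log\log\ell)^{-1/m})$. The volume in the assertion is at most $(1+N(\ell))^{2m}\operatorname{vol}E_\ell$, which tends to zero. ∎

**Lemma 3.4.** *Let $Y$ be as in Theorem 2.1(a), with law $\nu$. Let $A>0$ and $0<\delta<h<1/4$. For $0\le L\le A\log\ell$, put $\lambda=1+L/\ell$ and $\nu'=e^{-L}P\{\lambda Y\in\cdot\}$. For large $\ell$, all such $L$ and all $z$ with $\nu(B(z,2h))\le e^{-\ell}\ell^A$,*
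$$
\nu'(B(z,h))\le e^{2\delta}\nu(B(z,h+2\delta))+e^{-\ell}\ell^{-A-d-1}.
$$
*For the same $z$, this inequality also holds with $\nu$ and $\nu'$ interchanged.*

*Proof.* Write $Y=g(W)$. For cubes $R$ put
$$
\nu_s(R)=V(g^{-1}R,s)/\operatorname{vol}\Omega .
$$
These set functions are increasing, though not necessarily additive. They satisfy $\nu_s\le\nu$ and $\int\nu_s\,ds=\nu$. The exponential moment and the bound $\nu_s\le\nu$ show that $\psi_s=\Psi_{\nu_s}$ meets the conditions of Lemma 3.3.

Let $A_1=A+d+2$ and $A'=A_1+2A$. Call $s\in(0,N(\ell))^m$ *good* if $\omega_s(\ell)\le\delta/2$. If $|t-\ell|\le A_1\log\ell$, then $t$ and $t/\lambda$ lie in $I_\ell$, and $t/\lambda=t-L+O(\ell^{-1}\log^2\ell)$. Thus for good $s$ and large $\ell$,
$$
|\psi_s(z,t)-\psi_s(z/\lambda,t-L)|<\delta . \tag{3.4}
$$

Abbreviate
$$
a_r=\nu_s(B(z,r)),\qquad b_r=e^{-L}\nu_s(B(z/\lambda,r)),\qquad q_\pm=e^{-\ell-h}\ell^{\pm A_1}.
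$$
If $a_h\ge e^{-t-h}$, then $\psi_s(z,t)\le h$. By (3.4), this implies $b_{h+\delta}\ge e^{-t-h-\delta}$. The same implication holds with $a$ and $b$ interchanged. As $t$ varies, $e^{-t-h}$ covers $[q_-,q_+]$. Hence
$$
a_h\wedge q_+\le e^\delta b_{h+\delta}+q_-,\qquad b_h\wedge q_+\le e^\delta a_{h+\delta}+q_- .
$$
The assumption on $z$ gives $a_h\le e^\delta a_{h+\delta}+q_-<q_+$ for large $\ell$. So the minimum with $q_+$ can be dropped in both inequalities.

Now integrate over the good $s$. By Lemmas 3.2 and 3.3, uniformly over all cubes $R$,
$$
(1-o(1))\,\nu(R)-O(e^{-2\ell})\le\int_{\text{good}}\nu_s(R)\,ds\le\nu(R).
$$
The term $q_-$ contributes at most $N(\ell)^mq_-=o(e^{-\ell}\ell^{-A-d-1})$. Finally, $e^{-L}\nu(B(z/\lambda,r))=\nu'(B(z,\lambda r))$, where $\lambda h\ge h$ and eventually $\lambda(h+\delta)\le h+2\delta$. Both assertions follow. ∎

For a measure $\nu$ and $0\le r<1$, right continuity in the radius gives
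$$
\Psi_\nu(z,\ell)\le r\iff\nu(B(z,r))\ge e^{-\ell-r}. \tag{3.5}
$$
Both $\mu$ and $\mu_n$ live on $[0,\infty)^d$ and give mass at most $e^{-x}$ to $\{y:y_i\ge x\}$. Hence, for these two measures,
$$
\Psi_\nu(z,\ell)<1\implies -1\le z_i\le\ell+2\quad\text{for all }i. \tag{3.6}
$$

**Lemma 3.5.** *There is a constant $K$, depending only on $d$, with the following property. If $n\ge2$ and $\delta=K\sqrt{k^{-1}\log n}\le1/16$, then with probability at least $1-1/n$ we have $|\Psi_{\mu_n}(z,\ell)-\Psi(z,\ell)|\le\delta$ for all $z$ and all $\ell\le\ell_0$.*

*Proof.* Let $\nu_n$ be the empirical measure of the unobserved $Z^{(j)}$. By the relative Vapnik–Chervonenkis inequalities [2, Section 5.1], with probability at least $1-1/n$,
$$
\big|\sqrt{\nu_n(R)}-\sqrt{\mu(R)}\big|\le K'\sqrt{n^{-1}\log n}
$$
for all products of intervals $R$, where $K'$ depends only on $d$.

Take $K=4e^{3/2}K'$. Then $\nu_n(R)/\mu(R)\in[e^{-\delta},e^\delta]$ whenever one of the two masses is at least $e^{-\ell_0-3}$. Applied to half-spaces, this gives $|\hat Z^{(j)}_i-Z^{(j)}_i|\le\delta$ whenever one of these two numbers is at most $\ell_0+3$.

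If $\Psi(z,\ell)=r<1$, then (3.5) and (3.6) give
$$
\mu_n(B(z,r+\delta))\ge\nu_n(B(z,r))\ge e^{-\ell-r-\delta}.
$$
If $\Psi_{\mu_n}(z,\ell)=r<1$, then $\nu_n(B(z,r+\delta))\ge e^{-\ell-r}$, and so $\mu(B(z,r+\delta))\ge e^{-\ell-r-\delta}$. Thus neither function exceeds the other by more than $\delta$. ∎

**Proof of Theorem 2.1.** *Case (a).* Let $h=\varepsilon/5$, and choose $\delta<h$ with $e^{2\delta}(1+2\delta/h)^d\le e^\varepsilon$. Use the notation of Lemma 3.4. For a suitable constant $K$ and large $\ell$, both $\nu$ and $\nu'$ give mass at most $e^{-2\ell}$ to the complement of $B(0,K\ell)$.

Let $T=(S\cap B(0,K\ell))^h$. It has volume $O(\ell^d)$, and $B(z,2h)\subset S^\varepsilon$ for $z\in T$. Integrate the first inequality of Lemma 3.4 over $T$ and apply (3.1). This gives
$$
\nu'(S)\le e^\varepsilon\nu(S^{4h})+O(e^{-\ell}\ell^{-A-1}),
$$
which proves the upper bound. For the lower bound, use the second inequality with $S^{-\varepsilon}$ in place of $S$, and note that $(S^{-\varepsilon})^{4h}\subset S$.

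*Case (b).* The law of $Z$ depends only on $C$, so we may assume $X=g(W)$. The functions $F_i$ need not be definable. We first construct a definable standardization.

Let $x_i^*$ be the right endpoint of $F_i$, and put $\xi_i(x)=-\log r(\{g_i>x\})$ for $x<x_i^*$. By Lemma 3.1, this definable function is finite and tends to infinity at $x_i^*$. So it is continuous and strictly increasing near $x_i^*$. Modify it definably away from $x_i^*$ so that it is continuous, strictly increasing and positive throughout.

The vector with coordinates $Y_i=\xi_i(X_i)$ is tame. The function $H_i(y)=-\log P\{Y_i>y\}$ is continuous and nondecreasing, and $Z_i=H_i(Y_i)$ almost surely. Lemma 3.1 gives
$$
y/2\le H_i(y)\le2my\qquad\text{for large }y .
$$
Thus case (a) applies to $Y$ and to each of its coordinates.

Apply it to $Y_i$, with $S=(\lambda y,\infty)$, with $\ell=H_i(y)$ and with $A+1$ in place of $A$. Its hypothesis holds if $\lambda y-\varepsilon\ge y$. For large $y$ and all such $\lambda\le1+A\ell^{-1}\log\ell$, we get
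$$
H_i(\lambda y-\varepsilon)-2\varepsilon\le\lambda H_i(y)\le H_i(\lambda y+\varepsilon)+2\varepsilon . \tag{3.7}
$$
The choice $\lambda=1+3\varepsilon/y$ yields $H_i(y+2\varepsilon)-H_i(y)\le(6m+2)\varepsilon$ for large $y$. As $\varepsilon$ is arbitrary, $H_i$ is uniformly continuous.

Together with (3.7), this bound on the increments shows that $|H_i(\lambda y)-\lambda H_i(y)|\le(6m+4)\varepsilon$. The same is true if $0\le(\lambda-1)y<\varepsilon$, since then $H_i(\lambda y)-H_i(y)$ and $(\lambda-1)H_i(y)$ both lie in $[0,(6m+2)\varepsilon]$. Hence, for every $A$,
$$
\sup_{1\le\lambda\le1+Ay^{-1}\log y}|H_i(\lambda y)-\lambda H_i(y)|\to0\qquad(y\to\infty).
$$

For $e\le y\le4\ell$ we have $\ell^{-1}\log\ell\le4y^{-1}\log y$. Bounded $y$ are covered by continuity. Consequently, as $\ell\to\infty$,
$$
|H(\lambda Y)-\lambda Z|\to0
$$
uniformly on $\{|Y|\le4\ell\}$ and over the range of $\lambda$ in the theorem. The complement of this event has probability at most $de^{-2\ell}$.

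Put $S_\pm=H^{-1}(S^{\pm\varepsilon/2})$. On $\{|Y|\le4\ell\}$ and for large $\ell$,
$$
\lambda Y\in S_-\implies\lambda Z\in S\implies\lambda Y\in S_+ .
$$
By uniform continuity there is an $\varepsilon'\in(0,\varepsilon]$, not depending on $S$, with
$$
S_+^{\varepsilon'}\subset H^{-1}(S^\varepsilon),\qquad S_-^{-\varepsilon'}\supset H^{-1}(S^{-\varepsilon}).
$$
Case (a), applied to $S_\pm$ with $\varepsilon'$ and $A+1$, now gives (2.1) for $Z$. ∎

The next two proofs use a bound on the descending order statistics of a standard exponential sample. By Rényi's representation, they are jointly distributed as $\sum_{j=r}^nE_j/j$, with independent standard exponential $E_j$. Kolmogorov's maximal inequality therefore gives
$$
\max_{r\ge k'}|Z_{(r)}-\log(n/r)|=O_P(k'^{-1/2}). \tag{3.8}
$$

**Proof of Proposition 2.2.** Fix a margin. We may assume $T_n\ge\log n$. Put $M=T_n-t$. Suppose that $|\Gamma-\bar\gamma_n|\le b_n$ on $[t-2,T_n+1]$ for a bounded sequence $\bar\gamma_n$. Write $\bar\gamma_n^-=\max(-\bar\gamma_n,0)$ and
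$$
\delta_n=k'^{-1/2}+b_n,\qquad e_n=\delta_nM^2e^{\bar\gamma_n^-M}.
$$
We show that (M) holds if $e_n=o(\varepsilon_n)$ and $\varepsilon_n\to0$. For $z\le t$ this follows from (3.8).

For $-2\le x\le M+1$ we have
$$
Q'(t+x)=Q'(t)\exp(\bar\gamma_nx+O(b_n|x|)). \tag{3.9}
$$
By (3.8) and (3.9), the two spacings in the definition of $\hat\gamma$ equal $Q'(t)(1+O_P(\delta_n))$ times the integrals of $e^{\bar\gamma_nx}$ over $[-\log2,0]$ and $[-\log4,-\log2]$, respectively. Hence $\hat\gamma=\bar\gamma_n+O_P(\delta_n)$, and $\hat Q'/Q'=1+O_P(\delta_nM)$ uniformly on $(t,T_n]$. Also $\hat Q(t)-Q(t)=O_P(\delta_n)Q'(t)$.

By (3.9), $Q'(t+x)=O(e^{\bar\gamma_n^-M})Q'(t+u)$ for $0\le x\le u\le M$. Integration therefore gives $|\hat Q-Q|=O_P(e_n)Q'$ uniformly on $[t,T_n]$. On this interval, $|Q(z\pm\varepsilon_n)-Q(z)|$ is at least a constant multiple of $\varepsilon_nQ'(z)$. This proves the claim.

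In case (i), take $\bar\gamma_n=\Gamma(t)$. Then $M\sim(2+b)\log\log n$ and $b_n=O(M/\log n)$, so
$$
e_n\le(\log n)^{-1+(2+b)\gamma^-+o(1)}\to0 .
$$
In case (ii), take $\bar\gamma_n=\gamma$ and $b_n=O(k'^{-1/2})$. In both subcases, $e_n\le k'^{-1/2+\gamma^-+o(1)}$.

Finally, let $F$ be definable. Then $Q$ is eventually $C^3$ with $Q'>0$, and $\Gamma$ has a limit $\Gamma(\infty)\in[-\infty,\infty]$. The ratio
$$
\frac{Q(z+2)-Q(z+1)}{Q(z+1)-Q(z)}
$$
tends to $e^{\Gamma(\infty)}$. In the domain of attraction it tends to $e^\gamma$, so $\Gamma(\infty)=\gamma$. The definable function $z\Gamma'(z)$ also has a limit, which is zero because $\Gamma$ is bounded. ∎

**Proof of Theorem 2.3.** Let $S_n=Q^{-1}(D_n)$, an increasing subset of $\mathbb R^d$. By assumption, $n^\lambda p_n=np_n(\log n)^b\to\infty$. Choose $k'\to\infty$ with $k'=o(n^\lambda p_n)$, and fix a small $\varepsilon>0$.

At most $dk'$ observations have a rank below $k'$ in some coordinate. Also $\lambda\hat Z^{(j)}_i\le T_n$ always. By (3.8) and (M), with probability tending to one, all other observations satisfy
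$$
Q(\lambda Z^{(j)}-3\varepsilon\mathbf 1)\le\hat Q(\lambda\hat Z^{(j)})\le Q(\lambda Z^{(j)}+3\varepsilon\mathbf 1).
$$
On this event,
$$
N_--dk'\le n^\lambda\tilde p_n\le N_++dk',\qquad N_\pm=\#\{j:\lambda Z^{(j)}\in S_n\mp3\varepsilon\mathbf 1\}.
$$

Every increasing set $S$ satisfies $S+2\varepsilon\mathbf 1\subset S^{-\varepsilon}$ and $S^\varepsilon\subset S-2\varepsilon\mathbf 1$. By (Q), $p_n(5\varepsilon)\le2p_n$ for small $\varepsilon$ and large $n$. So Theorem 2.1 applies with $\ell=\log n$ and $A=b+1$, and it gives
$$
e^{-\varepsilon}p_n(-5\varepsilon)-o(p_n)\le n^{-\lambda}EN_\pm\le e^\varepsilon p_n(5\varepsilon)+o(p_n).
$$
The variables $N_\pm$ are binomial with means tending to infinity, so $N_\pm/EN_\pm\to1$ in probability. Now let $\varepsilon\downarrow0$ and use (Q). ∎

**Proof of Theorem 2.4.** Take $K_d=K+1$, with $K$ from Lemma 3.5, and work on the event of that lemma. Let $\bar\Delta$ be $1/n$ plus the supremum in (2.2). Let $\delta_j$ be the supremum of $|\hat\Psi-\Psi|$ over $z\in\mathbb L$ and $\ell\le\ell_0+jL$.

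Fix $z\in\mathbb L$ and $\ell\in(\ell_0+jL,\ell_0+(j+1)L]$. Round a minimizer in the definition of $\Delta(z,\ell,L)$ towards zero, to a point $v_0\in\mathbb L$. The criterion (1.3) is at most $\bar\Delta+2\delta_j$ at $v_0$, and hence also at $\hat v$. It follows that
$$
\begin{aligned}
|\Psi(z,\ell)-\Psi(z-v_0,\ell-L)|&\le\bar\Delta,\\
|\Psi(z-v_0,\ell-L)-\Psi(z-v_0-\hat v,\ell-2L)|&\le\bar\Delta+4\delta_j,\\
|\Psi(z-v_0-\hat v,\ell-2L)-\Psi(z-\hat v,\ell-L)|&\le\bar\Delta .
\end{aligned}
$$
The second line uses (1.3) at $y=z-v_0$. The third uses the choice of $v_0$ at $y=z-\hat v$. Since the two shifts commute, $\hat v$ need not be close to $v_0$.

Adding the error of $\hat\Psi(z-\hat v,\ell-L)$ gives $\delta_{j+1}\le5\delta_j+3\bar\Delta$. Rounding $z$ costs at most another $1/n$. Thus, for all $z\in\mathbb R^d$ and $\ell\le\ell_*$,
$$
|\hat\Psi(z,\ell)-\Psi(z,\ell)|\le5^J(\delta_0+\bar\Delta)\le h^2 .
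$$

If $\hat m(z)=e^{-\ell}>0$, then $\Psi(z,\ell)\le h+h^2<1$. So (3.6) gives the assertion on the support, and (3.5) gives
$$
\hat m(z)\le e^{2h}\mu(B(z,h+h^2)).
$$
By (3.1), $\hat\mu(S)\le e^{2h}(1+h)^d\mu(S^{2h})$.

Conversely, let $x=\mu(B(z,h-h^2))$. If $x\ge e^{h-\ell_*}$, take the smallest $\ell\in h\mathbb N_0$ with $e^{-\ell}\le x$. Then $\ell\le\ell_*$ and $\Psi(z,\ell)\le h-h^2$, so $\hat m(z)\ge e^{-\ell}\ge e^{-h}x$. In every case, therefore,
$$
\hat m(z)\ge e^{-h}\mu(B(z,h-h^2))-e^{-\ell_*}.
$$
Integrating over $S\cap[-1,\ell_*+1]^d$ and using (3.1), we obtain
$$
\hat\mu(S)\ge e^{-h}(1-h)^d\big(\mu(S^{-h})-de^{-\ell_*}\big)-e^{-\ell_*}\Big(\frac{\ell_*+2}{2h}\Big)^d .
$$
These bounds imply (2.3). ∎

**Proof of Theorem 2.5.** (i) Suppose that the assertion fails. The levels at which it fails form an unbounded definable set, which contains a half-line. So there are definable functions $z(t)$ and $L(t)\in[1,\sqrt t]$ with
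$$
\Delta(z(t),t,L(t))>3L(t)^2/t\qquad\text{for all large }t. \tag{3.10}
$$
The left side is positive, so (3.6) gives $|z(t)|\le t+2+2\sqrt t$.

A bounded definable function $f$ satisfies $f'(t)=o(1/t)$, since $tf'(t)$ has a limit and a nonzero limit would make $f$ unbounded. By l'Hôpital's rule, $z'$ converges to a vector of norm at most one. Hence $z''=o(1/t)$. Likewise,
$$
\lim tL'(t)/L(t)=\lim\log L(t)/\log t\in[0,1/2].
$$
In particular, $L(u)/L(t)\to1$ uniformly for $|u-t|\le2\sqrt t$.

Let $F(y,t)=\Psi(z(t)+y,t)$. We claim that for large $t$,
$$
|\partial_t^+F(y,t)|\le\tfrac52L(t)/t\qquad\text{for all }|y|\le4L(t). \tag{3.11}
$$
Otherwise there is a definable curve $y(t)$ of counterexamples. As $y/L$ is bounded by 4,
$$
|y'|\le L\,|(y/L)'|+4|L'|\le(2+o(1))L/t .
$$
The bounded function $F(y(t),t)$ has derivative $o(1/t)$. Since $F$ is 1-Lipschitz in $y$, this derivative differs from $\partial_t^+F(y(t),t)$ by at most $|y'|$. This contradicts the choice of $y(t)$ and proves (3.11).

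Fix a large $t$. Write $L=L(t)$ and $v_j=z(t-jL)-z(t-(j+1)L)$ for $j\in\{0,1\}$. Then $|v_0|\le(1+o(1))L$ and $|v_1-v_0|=o(L^2/t)$.

If $|y-z(t)|\le2L$, the point $y-z(t-jL)$ has norm at most $4L(u)$ for all $u\in[t-2L,t]$. Integrating (3.11) at this point gives
$$
|\Psi(y,t-jL)-\Psi(y-v_j,t-(j+1)L)|\le(\tfrac52+o(1))L^2/t .
$$
Replacing $v_j$ by $v_0$ costs $o(L^2/t)$. This contradicts (3.10).

(ii) We now work in the polynomially bounded structure. For $x\in(0,\infty)^d$ and $s\ge1$, the mass $\mu(B(\log x,\log s))$ is a signed sum of values of $C$ at points with coordinates $(1-s^{\pm1}/x_i)_+$. Hence $(x,T)\mapsto\exp\Psi(\log x,\log T)$ is definable. Shifts become multiplications in these coordinates, so
$$
(T,R)\mapsto\exp\Delta(\log T,\log R)
$$
is definable as well.

By (i), this function tends to one as $T\to\infty$, for each fixed $R\ge e$. Let $T(R)$ be the infimum of all $T_0\ge1$ such that it is at most $1+1/R$ for all $T\ge T_0$. Then $T(R)$ is finite and definable. So $T(R)\le R^N$ for some $N$ and all large $R$. Taking logarithms proves (ii). ∎

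**Proof of Corollary 2.6.** In setting (i),$$
\ell_0=\log n-L,\qquad \ell_*=\log n+L .
$$
By Theorem 2.5(i), the left side of (2.2) is at most $(75+o(1))L^2/\log n$, which is eventually below $h^2$. Also $q\le q_n$ eventually, because $L/\log\log n\to\infty$.

In setting (ii), let $\theta<\min\{1/(2N),1/4,1/d\}$. The left side of (2.2) is then $O(n^{-\theta})=o(h^2)$. Moreover $q\le n^{-a-1/2+d\theta/3+o(1)}$, which is eventually below $q_n$.

Let $S=Q^{-1}(D_n)$. By (M), on the support of $\hat\mu$ the set in (1.4) lies between $S-(u-h)\mathbf 1$ and $S-(u+h)\mathbf 1$. As $S$ is increasing, (2.3) gives (2.5). The choice $u=\pm4h$ yields the coverage statement. Consistency follows from (2.5) and (Q). ∎

**Proof of Proposition 2.7.** For a continuous definable function $\varphi\ge0$, let $f(s)=\frac14e^{-2s-\varphi(s)}$, $s>0$. Put mass $f(s)\,ds$ on each of the rays $s\mapsto(s,s/2)$ and $s\mapsto(s/2,s)$. On the diagonal $s\mapsto(s,s)$, put the density
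$$
e^{-s}-f(s)-2f(2s)\ge e^{-s}/4 .
$$
The resulting law $\mu_\varphi$ has standard exponential margins. It satisfies (T1) and (T2), because antiderivatives are definable in the Pfaffian closure. The set $S(s)=\{z:z_1>s,\ z_2<3z_1/4\}$ has mass $\int_s^\infty f$. For large $s$ and $\varepsilon\le1$, the set $S(s)^{\pm\varepsilon}$ has mass $\int_{s\mp\varepsilon}^\infty f$.

(i) Let $\varphi(s)=s/\log^\beta(e+s)$. Then
$$
\Lambda(s):=-\log\int_s^\infty f=2s+\varphi(s)+\log8+o(1).
$$
Put $\ell=\Lambda(s)$, $L=(\log\ell)^{1+\beta}$ and $\lambda=1+L/\ell$. Since $s\varphi'(s)=\varphi(s)-(\beta+o(1))s/\log^{1+\beta}s$ and $s\sim\ell/2$,
$$
\Lambda(s)-\Lambda(s/\lambda)=(2+\varphi'(s))\,sL/\ell+o(1)=L-\beta/2+o(1).
$$
So the middle term in (2.1) is $e^{-\ell-\beta/2+o(1)}$, while the lower bound is $e^{-\ell-3\varepsilon+o(1)}$. The inequality fails for $\varepsilon<\beta/6$.

(ii) Let $\varphi=0$, or let $\varphi(s)=\theta(s-s_0)_+^2/s$ with $s_0\ge1$ and a small absolute constant $\theta\in(0,1]$. In both cases $0\le\varphi'\le\theta$, and $|\varphi''(s)|\le2\theta/s$ almost everywhere. We verify (2.4) for large $\ell$, uniformly in $s_0$.

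First let $|z|\le\ell/5$. The relevant parts of the rays have density at least $e^{-3\ell/4}/4$. Enlarging by $x$ the radius of a cube that touches a ray captures a parameter interval of length at least $x$. So at all three levels, $\Psi(y,\cdot)$ exceeds $1\wedge\operatorname{dist}(y,\operatorname{supp}\mu_\varphi)$ by an amount in $[0,e^{-\ell/5}]$. Thus $v=0$ works.

Now let $|z|>\ell/5$. The cube $B(z,5L)$ meets at most one ray. If it meets none, $v=0$ works again. Otherwise write the density on that ray as $e^{-\kappa(s)}$. Near the cube, $\kappa'\ge1/2$ and $|\kappa''|\le12\theta/\ell$. Shift along the ray by the parameter amount $L/\kappa'(s_1)$, where $s_1$ is a parameter value in the cube. This multiplies the masses of all cubes involved by $\exp(-L+O(\theta L^2/\ell))$, with an absolute implied constant. As $\Psi$ is 1-Lipschitz in the level, (2.4) follows for small $\theta$.

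Let $\mu^0$ correspond to $\varphi=0$, and let $\mu^n$ correspond to $s_0=\frac12\log n+\log\log n$. Their total variation distance is $O(e^{-2s_0})=o(1/n)$. So the two laws of the sample merge in total variation.

For $S_n=S\big(\tfrac12(\log n+a\sqrt{\log n})\big)$ we have
$$
\mu^0(S_n)=\frac{e^{-a\sqrt{\log n}}}{8n},\qquad\frac{\mu^n(S_n)}{\mu^0(S_n)}\to e^{-\theta a^2/2}<1 .
$$
No estimator can therefore be ratio consistent under both. The last assertion follows from $-f'/f\le3$. ∎

## References

[1] Blozinski, A.P. (1981). Multivariate rearrangements and Banach function spaces with mixed norms. *Trans. Amer. Math. Soc.* **263** 149–167.

[2] Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: A survey of some recent advances. *ESAIM Probab. Stat.* **9** 323–375.

[3] Chazal, F., Cohen-Steiner, D. and Mérigot, Q. (2011). Geometric inference for probability measures. *Found. Comput. Math.* **11** 733–751.

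[4] Comte, G., Lion, J.-M. and Rolin, J.-P. (2000). Nature log-analytique du volume des sous-analytiques. *Illinois J. Math.* **44** 884–888.

[5] de Haan, L. and Sinha, A.K. (1999). Estimating the probability of a rare event. *Ann. Statist.* **27** 732–759.

[6] de Valk, C. (2016). Approximation and estimation of very small probabilities of multivariate extreme events. *Extremes* **19** 687–717.

[7] Draisma, G., Drees, H., Ferreira, A. and de Haan, L. (2004). Bivariate tail estimation: Dependence in asymptotic independence. *Bernoulli* **10** 251–280.

[8] Drees, H. and de Haan, L. (2015). Estimating failure probabilities. *Bernoulli* **21** 957–1001.

[9] Heffernan, J.E. and Tawn, J.A. (2004). A conditional approach for multivariate extreme values. *J. R. Stat. Soc. Ser. B* **66** 497–546.

[10] Huser, R. and Wadsworth, J.L. (2019). Modeling spatial processes with unknown extremal dependence class. *J. Amer. Statist. Assoc.* **114** 434–444.

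[11] Jain, J.R. and Jain, A.K. (1981). Displacement measurement and its application in interframe image coding. *IEEE Trans. Commun.* **29** 1799–1808.

[12] Kurdyka, K. (1998). On gradients of functions definable in o-minimal structures. *Ann. Inst. Fourier* **48** 769–783.

[13] Ledford, A.W. and Tawn, J.A. (1997). Modelling dependence within joint tail regions. *J. R. Stat. Soc. Ser. B* **59** 475–499.

[14] Miller, C. (1994). Expansions of the real field with power functions. *Ann. Pure Appl. Logic* **68** 79–94.

[15] Peterzil, Y. and Steinhorn, C. (1999). Definable compactness and definable subgroups of o-minimal groups. *J. London Math. Soc.* **59** 769–786.

[16] Pickands, J. (1975). Statistical inference using extreme order statistics. *Ann. Statist.* **3** 119–131.

[17] Speissegger, P. (1999). The Pfaffian closure of an o-minimal structure. *J. Reine Angew. Math.* **508** 189–211.

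[18] van den Dries, L. (1998). *Tame Topology and O-minimal Structures.* Cambridge Univ. Press.

[19] Wadsworth, J.L. and Campbell, R. (2024). Statistical inference for multivariate extremes via a geometric approach. *J. R. Stat. Soc. Ser. B* **86** 1243–1265.

[20] Wadsworth, J.L. and Tawn, J.A. (2013). A new representation for multivariate tail probabilities. *Bernoulli* **19** 2689–2714.
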